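\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}_T l}
\newcommand{\dG}{\dot{\mathbb{G}}_T l}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\nH}[1]{\|#1\|_{\theta_0}}
\DeclareMathOperator{\sgn}{sgn}

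\begin{document}

\title{The Price of Convex Penalization Beyond Least Squares:\\
Sharp Rates for Isotropic Criteria and Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best worst-case rate that a nonrandom convex penalty can achieve for a $k$-sparse parameter in dimension $d\to\infty$. The criterion is convex, locally comparable to a quadratic and isotropic around the true parameter, and the data may be dependent. If the curvature is $\rho$ times smaller along the parameter than across it, then every convex penalty, however it is tuned, pays for $\min(d,\rho k)$ coefficients, and the LASSO attains this bound. In logistic regression with uncorrelated standard Gaussian regressors and a parameter of norm $B\geq1$, the ratio $\rho$ is of order $B^2$. With $T$ observations and $Bd=o(T)$, the best convex penalty has excess risk of order $m\log(ed/m)/T$, where $m=\min(d,B^2k)$. The adaptive Sparse Group LASSO achieves $k\log d/T$ when $k\log d\leq d$, which can be smaller by a power of $T$. For larger $d$, including $d\gg T$, the lower bound holds for all sufficiently sparse solutions. We also bound, from above and below, the number of penalties among which an oracle must choose in order to reduce this loss.
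\end{abstract}

\noindent{\it Keywords}: Adaptive Weights, Convex Penalty, Logistic Regression, Lower Bound, M-estimation.

\section{Introduction}

Sparse models are usually fitted by adding a penalty to a convex empirical criterion. The penalty may be a fixed convex function, as for the LASSO of Tibshirani (1996) or the Sparse Group LASSO (SGL) of Simon et al.\ (2013). It may also be rebuilt from a first step estimator, as for the adaptive LASSO of Zou (2006). Poignard (2016) compares the two approaches for general convex criteria and dependent data. He shows that the SGL, under the usual tuning, lacks the oracle property of Fan and Li (2001). He obtains this property for an adaptive SGL when $d^5=o(T)$ and the eigenvalues of the Hessian stay away from zero and infinity.

\medskip

As far as rates are concerned, the second step appears to matter little. For least squares with a well-conditioned design, fixed convex penalties attain the minimax rate $k\log(ed/k)/T$ (Su and Cand\`es, 2016; Bellec, Lecu\'e and Tsybakov, 2018). Similar results hold for the SGL under two-level sparsity (Cai, Zhang and Zhou, 2022; Li, Zhang and Yin, 2023). The bounds extend to generalized linear models, with constants that depend on a lower bound for the curvature (van de Geer, 2008; Abramovich and Grinshtein, 2019). In such settings, reweighting is known to save a logarithmic factor on large coefficients (Zhang, 2010). One may thus ask whether, for a general convex criterion and a benign design, some fixed convex penalty always performs about as well as the adaptive ones.

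\medskip

The lower bounds we know concern the linear model. Zhang, Wainwright and Jordan (2017) construct an ill-conditioned design on which coordinate-separable penalties converge slowly. Bellec (2018) isolates two obstacles, a noise barrier and a large signal bias, and shows that the LASSO cannot escape the compatibility constant of the design. Our argument rests on the same tension between noise and bias. Celentano and Montanari (2022) bound the limiting error of convex penalties when $d$ and $T$ are proportional, and Tan, Yang and Rush (2026) study this question for rotationally invariant designs. Traonmilin, Gribonval and Vaiter (2021) optimize over convex regularizers for noiseless recovery. To our knowledge, no gap in rate that affects all convex penalties was known for a standard Gaussian design.

\medskip

In this paper, we show that such a gap exists and we compute it. Outside least squares the Hessian moves with the parameter, and it may be much flatter along the parameter than across it. Let $\rho\geq1$ be the ratio of the two curvatures. For isotropic and locally quadratic criteria, we prove that the best convex penalty has a worst-case squared error, in the metric of the Hessian, of order
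\[
\frac{m\log(ed/m)}{T},\qquad m=\min(d,\rho k).
\]
The lower bound covers the whole regularization path, hence any data-driven tuning. The penalty need not be separable, symmetric, homogeneous or computable. The bound also survives the choice among several penalties. When $\rho\to\infty$ and $k\leq d^{1-\delta}$, an oracle needs $\exp(ck\log d)$ convex penalties to come within a constant factor of subset selection. In other words, an adaptive penalty must carry as much information as the support itself, up to a constant factor.

\medskip

Our main application is logistic regression with standard Gaussian regressors, which may be serially dependent. There $\rho$ is of order $B^2=\|\theta_0\|_2^2$ for $B\geq1$. This anisotropy is central in the analysis of the unpenalized estimator by Kuchelmeister and van de Geer (2024) and by Chardon, Lerasle and Mourtada (2024). The latter show, for independent data, that $T\gtrsim Bd$ is the condition for that estimator to exist and to have excess risk $O(d/T)$. We prove that, when $Bd=o(T)$ and $B^2k\geq d$, no convex penalty improves on the order $d/T$ in the worst case. The adaptive SGL attains $k\log d/T$ whenever $k\log d\leq d$, with no knowledge of $k$ or $B$ and no condition on the smallest coefficient. The two rates can be $T^{-1/3}$ and $T^{-1}$, up to logarithms.

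\medskip

Three restrictions should be kept in mind. The penalties depend on the data only through their tuning and through a choice in a finite family. When $d$ is too large for the criterion to be locally quadratic in all directions, we only treat sparse solutions. Finally, the bounds concern the whole parameter and the predicted probabilities. They do not concern the direction of the parameter alone, nor estimators that are refitted in a second step.

\medskip

Section 2 sets the framework and section 3 gives the optimality conditions. Section 4 contains the lower bound and the matching upper bounds. Section 5 treats the adaptive SGL, and section 6 logistic regression.

\section{Framework and notations}

The observations $\epsilon_1,\dots,\epsilon_T$ may be dependent. The empirical criterion is
\[
\G(\theta)=\frac1T\sum_{t=1}^T l(\epsilon_t;\theta),\qquad \theta\in\Rb^d,
\]
and $\dG$ is its gradient. The law of the data is indexed by a true parameter $\theta_0$ in
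\[
\Theta_T=\{\theta\in\Rb^d:\ \|\theta\|_0\leq k,\ \|\theta\|_2=B\},
\]
where $\|\theta\|_0$ counts the nonzero coordinates. We write $\Ac$ for the support of $\theta_0$ and $Z=-\dG(\theta_0)$ for the score. All quantities may depend on $T$, and ``w.p.a.1'' means with probability approaching one as $T\to\infty$.

\medskip

Let $v=\theta_0/B$ and $\Pi=I-vv'$. Every $\Delta\in\Rb^d$ is written $\Delta=\kappa\theta_0+u$ with $u=\Pi\Delta$. Given $h>0$ and $\rho\geq1$, which do not depend on the choice of $\theta_0$ in $\Theta_T$, we set $\Hb(\theta_0)=h\Pi+(h/\rho)vv'$ and
\begin{equation}\label{norm}
\nH{\Delta}^2=\Delta'\Hb(\theta_0)\Delta=R^2\kappa^2+h\|u\|_2^2,\qquad R^2=hB^2/\rho .
\end{equation}
Note that $\nH{\theta_0}=R$ and $\nH{\Delta}\leq\sqrt h\,\|\Delta\|_2$.

This is the form of the Hessian for a smooth loss $\varphi(y_t,x_t'\theta)$ when $x_t\sim\Nc(0,I)$ and $y_t$ depends on $x_t$ only through $x_t'\theta_0$. In that case $h=\Eb[\varphi'']$ and $h/\rho=\Eb[\varphi''\,(x_t'v)^2]$, where $\varphi''$ is the second derivative in the index, taken at $(y_t,x_t'\theta_0)$. Least squares gives $\rho=1$.

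\medskip

A \emph{penalty} is a nonrandom, convex, lower semicontinuous function $p:\Rb^d\to(-\infty,\infty]$ that is not identically infinite. It may depend on $T$ and on the whole model. Its \emph{path} is
\[
\Pc(p)=\{\theta:\ \G(\theta)\leq\G(\beta)\ \text{for all $\beta$ with}\ p(\beta)\leq p(\theta)\}.
\]
The path contains the minimizers of $\G+\lambda p$ for every $\lambda>0$, the minimizers of $\G$ under every constraint $p\leq\lambda$, and the unpenalized minimizers.

\medskip

Finally, let
\[
\phi(m)=m\log(ed/m).
\]
This function increases on $[1,d]$, with $\phi(d)=d$ and $\binom dm\leq e^{\phi(m)}$. We fix an integer $D$ with $k\leq D\leq d$ and consider estimates with at most $D$ nonzero coordinates. \emph{The choice $D=d$ imposes no restriction.} Smaller values allow $d$ to exceed $T$. We denote by $\Dc$ the set of vectors with at most $2D$ nonzero coordinates outside $\Ac$.

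\section{Optimality conditions}

A point $\theta\in\Pc(p)$ minimizes $\G$ over the convex set $\{p\leq p(\theta)\}$. For a differentiable criterion, it follows that
\begin{equation}\label{opt}
\max_{i\leq n}p(\beta_i)\leq p(\theta)\quad\Longrightarrow\quad
\dG(\theta)'\Big(\frac1n\sum_{i=1}^n\beta_i-\theta\Big)\geq0 .
\end{equation}
This condition involves no tuning parameter, and it is the only use of the convexity of $p$ in the lower bound.

We shall take for the $\beta_i$ about $\rho$ nearly orthogonal sparse vectors, each of them correlated with the score. Their average is short, so that moving towards it is mostly a move along $\theta_0$, where the criterion is flat. The gain from the noise then exceeds the cost of the move, which contradicts (\ref{opt}) near $\theta_0$.

\medskip

For the upper bounds we use penalties of the form $\lambda(\|\theta\|_1-\alpha'\theta)$. For a convex criterion, $\theta$ is a solution if and only if, for every $i$,
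\begin{equation}\label{kkt}
\dG(\theta)_i-\lambda\alpha_i=-\lambda\sgn(\theta_i)\ \text{ if }\theta_i\neq0,
\qquad
|\dG(\theta)_i-\lambda\alpha_i|\leq\lambda\ \text{ if }\theta_i=0 .
\end{equation}
The solutions on a coordinate subspace are characterized by (\ref{kkt}) on the corresponding coordinates.

\section{Asymptotic properties}

The following assumptions are required for every sequence $\theta_0\in\Theta_T$, with a common constant $K\geq1$.

\begin{assumption}\label{A1}
The map $\theta\mapsto\G(\theta)$ is convex and differentiable.
\end{assumption}

\begin{assumption}\label{A2}
For every orthogonal matrix $O$ with $O\theta_0=\theta_0$, the random functions $\G(O\,\cdot)$ and $\G(\cdot)$ have the same law.
\end{assumption}

\begin{assumption}\label{A3}
We have $Z'\theta_0=O_p(R/\sqrt T)$ and, w.p.a.1, $hd/(KT)\leq\|\Pi Z\|_2^2\leq Khd/T$.
\end{assumption}

\begin{assumption}\label{A4}
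W.p.a.1, for all $\Delta,\bar\Delta\in\Dc$ with $\nH\Delta\leq R/4$,
\begin{align*}
\{\dG(\theta_0+\Delta)-\dG(\theta_0)\}'\Delta&\geq K^{-1}\nH\Delta^2,\\
\big|\{\dG(\theta_0+\Delta)-\dG(\theta_0)\}'\bar\Delta\big|&\leq K\nH\Delta\nH{\bar\Delta}.
\end{align*}
\end{assumption}

\begin{assumption}\label{A5}
We have $d\to\infty$ and $\phi(D)=o(TR^2)$.
\end{assumption}

\begin{remark}
Assumption \ref{A3} gives the score the size predicted by the information equality. Integrating assumption \ref{A4} along a segment yields, for the same $\Delta$,
\begin{equation}\label{quad}
\frac{1}{2K}\nH\Delta^2\leq\G(\theta_0+\Delta)-\G(\theta_0)+Z'\Delta\leq\frac K2\nH\Delta^2 .
\end{equation}
In sections 4 and 5, $c$ and $C$ are positive constants that depend only on $K$.
\end{remark}

We recall three classical facts, which can be found in Vershynin (2018) and Gordon (1985).

\begin{lemma}\label{gauss}
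Let $g$ be a standard Gaussian vector, and $G$ a standard Gaussian matrix with $n$ columns.

(i) If $f$ is $L$-Lipschitz, then $\Pb(f(g)-\Eb f(g)\geq x)\leq\exp(-x^2/(2L^2))$ for $x\geq0$.

(ii) (Sudakov) If $w_1,\dots,w_M$ have mutual distances at least $\delta$, then $\Eb\max_i g'w_i$ is at least $\delta\sqrt{\log M}$ times an absolute positive constant.

(iii) (Chevet, Gordon) For a nonrandom matrix $Q$, $\Eb\|QG\|_{\rm op}\leq\|Q\|_F+\sqrt n\,\|Q\|_{\rm op}$.
\end{lemma}

\begin{lemma}\label{score}
Under assumptions \ref{A1}--\ref{A5}, on a possibly enlarged probability space, $\Pi Z=\varsigma\,\Pi g$ with $g\sim\Nc(0,I_d)$, $\varsigma\geq0$, and $h/(2KT)\leq\varsigma^2\leq2Kh/T$ w.p.a.1. Let $C_1=3\sqrt{2K}$. For any sequence of integers $1\leq m\leq d$, w.p.a.1,
\begin{equation}\label{top}
\max_{|I|\leq m}\|(\Pi Z)_I\|_2\leq C_1\sqrt{h\phi(m)/T}.
\end{equation}
If $m\geq k$, then w.p.a.1, for all $\Delta$ with at most $2m$ nonzero coordinates outside $\Ac$,
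\begin{equation}\label{dual}
|Z'\Delta|\leq3C_1\sqrt{\phi(m)/T}\,\nH\Delta .
\end{equation}
\end{lemma}

\begin{proof}
By assumption \ref{A2}, $\Pi Z$ is spherically symmetric in $v^\perp$. We may therefore write it as $\|\Pi Z\|_2\,\Pi g/\|\Pi g\|_2$. Since $\|\Pi g\|_2^2/d\to1$ in probability, assumption \ref{A3} gives the bounds on $\varsigma$.

For $|I|=m$, Lemma \ref{gauss}(i) gives $\|(\Pi g)_I\|_2\leq\sqrt m+2\sqrt{\phi(m)}\leq3\sqrt{\phi(m)}$, except with probability $e^{-2\phi(m)}$. A union bound proves (\ref{top}), as $\phi(m)\geq\log d\to\infty$.

Finally $Z'\Delta=\kappa Z'\theta_0+(\Pi Z)'u$, where $\|u\|_0\leq3m$. We apply assumption \ref{A3} to the first term and (\ref{top}) to the second.
\end{proof}

We now state the main result. Fix $s\leq k$ disjoint blocks of $q$ coordinates each. Let $\Vc\subset\Theta_T$ be the set of the $q^s$ vectors that equal $B/\sqrt s$ on one coordinate of each block and vanish elsewhere.

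\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Suppose that assumptions \ref{A1}--\ref{A5} hold. Let $n$ be an integer such that, with $\Lambda=\log(q/n)$,
\[
1\leq n\leq\rho,\qquad ns\leq D,\qquad\Lambda\geq17,\qquad ns\Lambda\to\infty .
\]
Let $p_1,\dots,p_J$ be any penalties, with $\log J\leq c_0\Lambda\max(1,s/n)$. Then there is a sequence $\theta_0\in\Vc$ such that, w.p.a.1,
\[
\nH{\theta-\theta_0}^2\geq c\,\frac{ns\Lambda}{T}\qquad\text{for all }\theta\in\bigcup_{j\leq J}\Pc(p_j)\text{ with }\|\theta\|_0\leq D .
\]
\end{theorem}

The proof requires that every large part of $\Vc$ have short averages that are well correlated with the noise. The next lemma obtains them by random averaging, as in Maurey's empirical method.

\begin{lemma}\label{width}
Let $\Lambda=\log(q/n)\geq17$ and $\log J\leq\frac18\Lambda\max(1,s/n)$. Let $\Gc\subset\Vc$ with $|\Gc|\geq|\Vc|/(2J)$. Let $\Kc$ be the set of averages $\bar w$ of $n$ elements of $\Gc$, repetitions allowed, such that $\|\bar w\|_2^2\leq6B^2/n$. Then, for an absolute constant $c_1>0$ and $g\sim\Nc(0,I_d)$,
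\[
\Pb\Big(\max_{\bar w\in\Kc}g'\bar w<c_1B\sqrt{s\Lambda}\Big)\leq\exp(-c_1^2ns\Lambda/12).
\]
\end{lemma}

\begin{proof}
We may take $B=1$. Let $\mu$ be the uniform law on $\Gc$. Its density with respect to the uniform law on $\Vc$ is at most $2J$.

Fix $w^*\in\Vc$, and let $U=s\,w'w^*$ be the number of blocks in which $w$ and $w^*$ agree. For $w$ uniform on $\Vc$, $U$ is binomial with parameters $s$ and $1/q$. If $s\leq n$, then $J\leq q/n$ and $\Eb_\mu U\leq2Js/q\leq2s/n$. If $s>n$, Jensen's inequality gives
\[
\Lambda\,\Eb_\mu U\leq\log\Eb_\mu e^{\Lambda U}\leq\log(2J)+se^\Lambda/q\leq(2+\Lambda/8)\,s/n,
\]
so that again $\Eb_\mu U\leq2s/n$. Averaging over $w^*\sim\mu$, we obtain $\|\Eb_\mu w\|_2^2\leq2/n$. Hence the average $\bar w$ of $n$ independent draws from $\mu$ satisfies $\Eb\|\bar w\|_2^2\leq3/n$, and it belongs to $\Kc$ with probability at least $1/2$.

Now fix $\bar w^*\in\Kc$. The vector $\bar w$ results from $ns$ choices of a coordinate, and the integer $n\sqrt s\,\bar w_i$ counts the choices of coordinate $i$. If $\|\bar w-\bar w^*\|_2^2\leq1/(2n)$, then at most $ns/2$ choices fall outside the support of $\bar w^*$. For uniform draws from $\Vc$ the choices are independent, and each falls in that support with probability at most $n/q$. Thus, for draws from $\mu$,
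\[
\Pb\big(\|\bar w-\bar w^*\|_2^2\leq1/(2n)\big)\leq(2J)^n\,2^{ns}e^{-ns\Lambda/2}.
\]
Take a maximal subset of $\Kc$ whose mutual distances exceed $(2n)^{-1/2}$, and let $M$ be its size. The balls of this radius around its points cover $\Kc$. Since $\log J\leq s\Lambda/8$, we deduce that
\[
\log M\geq ns\,(\Lambda/2-3\log2-\Lambda/8)\geq ns\Lambda/4 .
\]
Lemma \ref{gauss}(ii) gives $\Eb\max_\Kc g'\bar w\geq2c_1\sqrt{s\Lambda}$. The maximum is a $\sqrt{6/n}$-Lipschitz function of $g$, and Lemma \ref{gauss}(i) concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $c_0=\min(1/8,c_1^2/24)$, and put
\[
\varepsilon^2=\frac{ns\Lambda}{T},\qquad c_2=\frac{c_1}{2\sqrt{2K}},\qquad r=\frac{c_2\varepsilon}{5K},\qquad L=B\sqrt{h/n}.
\]
Since $n\leq\rho$, we have $L\geq R$. Since $ns\Lambda\leq\phi(ns)\leq\phi(D)$, we have $r=o(R)$.

\medskip
\emph{Choice of $\theta_0$.} For $w\in\Vc$, the set
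\[
U(w)=\{\theta:\ \|\theta\|_0\leq D,\ \|\theta-w\|_w\leq r\}
\]
is compact and contains $w$. Let $\beta_{j,w}$ minimize $p_j$ over $U(w)$, the value $+\infty$ being allowed. Let $\Gc_j$ consist of the $\lceil|\Vc|/(2J)\rceil$ vectors $w$ with the smallest values of $p_j(\beta_{j,w})$, ties being broken arbitrarily. As $2J\leq|\Vc|$, the sets $\Gc_j$ do not cover $\Vc$. We choose $\theta_0$ outside their union. This construction is nonrandom, and it ensures that
\begin{equation}\label{level}
p_j(\beta_{j,w})\leq p_j(\theta)\qquad\text{for all }j\leq J,\ w\in\Gc_j,\ \theta\in U(\theta_0).
\end{equation}
It remains to show that, w.p.a.1, no path meets $U(\theta_0)$.

\medskip
\emph{A direction of descent.} Let $g$ be as in Lemma \ref{score}. By Lemma \ref{width} and a union bound, the following holds with probability at least $1-\exp(-c_1^2ns\Lambda/24)$. For each $j$ there are $w_1,\dots,w_n\in\Gc_j$ whose average satisfies
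\[
\sqrt h\,\|\bar w\|_2\leq\sqrt6\,L,\qquad g'\bar w\geq c_1B\sqrt{s\Lambda}.
\]
Write $\bar w=\bar\kappa\theta_0+\Pi\bar w$, so that $|\bar\kappa|\leq\sqrt6L/R$. Then
\[
Z'(\bar w-\theta_0)=\varsigma\,g'\bar w-\varsigma\,(g'v)(v'\bar w)+(\bar\kappa-1)Z'\theta_0 .
\]
The first term is at least $2c_2L\varepsilon$ w.p.a.1. The other two are $O_p(L/\sqrt T)$ uniformly in $j$. Since $\varepsilon\sqrt T\to\infty$, w.p.a.1 and for all $j$,
\begin{equation}\label{gain}
Z'(\bar w-\theta_0)\geq c_2L\varepsilon,\qquad\nH{\bar w-\theta_0}\leq\sqrt6L+R\leq4L .
\end{equation}

\medskip
\emph{Contradiction.} We work on the event where (\ref{gain}), assumption \ref{A4} and (\ref{dual}) with $m=D$ hold. Suppose that $\theta\in\Pc(p_j)\cap U(\theta_0)$, and put $Y=-\dG(\theta)$. For all $\Delta\in\Dc$,
\begin{equation}\label{Y}
|(Y-Z)'\Delta|\leq Kr\nH\Delta,\qquad|Y'\Delta|\leq\eta_TR\,\nH\Delta,
\end{equation}
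where $\eta_T=\{Kr+3C_1\sqrt{\phi(D)/T}\}/R$ tends to zero.

Write $\beta_{j,w_i}=(1+\kappa_i)w_i+u_i$ with $u_i\perp w_i$. By the definition of $U(w_i)$, we have $|\kappa_i|\leq r/R$, $\sqrt h\|u_i\|_2\leq r$ and $\|u_i\|_0\leq2D$. The average $\bar\beta$ of the $\beta_{j,w_i}$ satisfies
\[
\bar\beta-\theta=(\bar w-\theta_0)+E+\frac1n\sum_{i=1}^nu_i-(\theta-\theta_0),\qquad E=\frac1n\sum_{i=1}^n\kappa_iw_i .
\]
The vectors $\bar w-\theta_0$, $E$, $u_i$ and $\theta-\theta_0$ all belong to $\Dc$. The $w_i$ have nonnegative coordinates, so that $\|E\|_2\leq(r/R)\|\bar w\|_2$ and $\nH E\leq\sqrt6Lr/R$. Moreover $\nH{u_i}\leq r$ and $\nH{\theta-\theta_0}\leq r$. By (\ref{gain}) and (\ref{Y}),
\[
Y'(\bar\beta-\theta)\geq c_2L\varepsilon-4KrL-\eta_TR\,(\sqrt6Lr/R+2r)\geq Lr\,(K-5\eta_T).
\]
This is positive for large $T$. But (\ref{level}) and (\ref{opt}) give $Y'(\bar\beta-\theta)\leq0$, a contradiction.
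\end{proof}

\begin{corollary}\label{single}
Under assumptions \ref{A1}--\ref{A5}, let $m=\min(d,\lceil\rho k\rceil)$ and suppose that $m\leq D$. For every penalty $p$, there is a sequence $\theta_0\in\Theta_T$, with equal nonzero coordinates, such that w.p.a.1
\[
\nH{\theta-\theta_0}^2\geq c\,\phi(m)/T\qquad\text{for all }\theta\in\Pc(p)\text{ with }\|\theta\|_0\leq D .
\]
\end{corollary}

\begin{proof}
Let $C_0=2e^{17}$, $s=\min(k,\lfloor d/C_0\rfloor)$, $q=\lfloor d/s\rfloor$ and $n=\lfloor\min(\rho,d/(C_0s))\rfloor$. For large $d$, we have $m/(4C_0)\leq ns\leq m$ and
\[
\Lambda\geq\max\{17,\log(d/(2m))\}\geq\tfrac12\log(ed/m).
\]
Theorem \ref{lower} applies with $J=1$.
\end{proof}

\begin{remark}
Knowing a group structure does not remove the factor $\rho$. Suppose that there are $M$ groups of size $b$, that at most $s_1$ groups are active with at most $s_2$ active coordinates each, and that $k=s_1s_2$. We may form $s_1$ blocks using one coordinate per group, or split each of $s_1$ groups into $s_2$ blocks. If $\lfloor M/s_1\rfloor$ and $\lfloor b/s_2\rfloor$ diverge and exceed $\rho^2$, and $D\geq\rho k$, the better of these two choices gives the lower bound $c\rho\{s_1\log(M/s_1)+k\log(b/s_2)\}/T$. This is $\rho$ times the usual rate for two-level sparsity.
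\end{remark}

We now turn to the upper bounds.

\begin{theorem}\label{upper}
Under assumptions \ref{A1}--\ref{A5}, each of the following statements holds w.p.a.1 for every sequence $\theta_0\in\Theta_T$.

(i) Let $m=\min(d,\lceil\rho k\rceil)$ and $D\geq\min(d,Cm)$. For a nonrandom $\lambda\geq0$ that does not depend on $\theta_0$, the criterion $\G+\lambda\|\cdot\|_1$ has a minimizer $\hat\theta$ with
\begin{equation}\label{ub}
\|\hat\theta\|_0\leq D,\qquad\nH{\hat\theta-\theta_0}^2\leq C\phi(m)/T .
\end{equation}

(ii) Let $1\leq\ell\leq k$ be an integer, $m=\lceil k^2/\ell\rceil\leq d$ and $D\geq\min(d,Cm)$. There is a family of at most $(2d+1)^\ell(1+k\sqrt\rho)$ penalties, not depending on $\theta_0$, one of whose paths contains a point satisfying (\ref{ub}).

(iii) The criterion $\G$ attains its minimum over $\{\|\theta\|_0\leq k\}$, and every minimizer satisfies $\nH{\hat\theta-\theta_0}^2\leq C\phi(k)/T$.
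\end{theorem}

The proof bounds the error by the distance from the score to a subgradient, as in Oymak and Hassibi (2016). It bounds the size of the support as in Belloni and Chernozhukov (2013).

\begin{proof}
We first record a consequence of (\ref{quad}). Let $F\subset\Dc$ be a linear space containing $\theta_0$, and let $\zeta$ be a subgradient at $\theta_0$ of a finite convex function $p$. Suppose that $|(Z-\zeta)'\Delta|\leq\delta\nH\Delta$ on $F$, with $2K\delta<R/4$. Then
\begin{equation}\label{loc}
(\G+p)(\theta)>(\G+p)(\theta_0)\qquad\text{for all }\theta\in F\text{ with }\nH{\theta-\theta_0}>2K\delta .
\end{equation}
Indeed, (\ref{quad}) gives this when $\nH{\theta-\theta_0}\leq R/4$, and convexity extends it along rays.

With $p=0$ and (\ref{dual}), this proves (iii). It also proves (i) when $m=d$, taking $\lambda=0$.

\medskip
In the remaining cases we take $\lambda=2C_1\sqrt{h\phi(m)/(mT)}$ and $p(\theta)=\lambda(\|\theta\|_1-\alpha'\theta)$. We choose $\alpha$, supported on $\Ac$, so that $b=\sgn(\theta_0)-\alpha$ satisfies
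\begin{equation}\label{b}
\|b\|_2^2\leq4m,\qquad\rho\,(b'v)^2\leq m .
\end{equation}
For (i), $\alpha=0$ is suitable. For (ii), let $\sigma$ equal $\sgn(\theta_0)$ on the $\ell$ largest coordinates of $\theta_0$ in absolute value, and zero elsewhere. Then $t^*=\|v\|_1/(\sigma'v)$ lies in $[1,k/\ell]$. Let $t$ be the largest multiple of $\rho^{-1/2}$ not exceeding $t^*$, and let $\alpha=t\sigma$. We have
\[
0\leq b'v=(t^*-t)\,\sigma'v\leq\sqrt{\ell/\rho},\qquad\|b\|_2\leq\sqrt k+k/\sqrt\ell,
\]
which gives (\ref{b}). There are at most $(2d+1)^\ell(1+k\sqrt\rho)$ possible pairs $(\sigma,t)$.

By (\ref{top}), $\|(\Pi Z)_I\|_2\leq\lambda\sqrt m/2$ whenever $|I|\leq m$. In particular, fewer than $m$ coordinates of $\Pi Z$ exceed $\lambda/2$ in absolute value. Note that $Z$ and $\Pi Z$ agree outside $\Ac$. Let $\zeta$ equal $\lambda b$ on $\Ac$, and elsewhere let $\zeta_i$ be the point of $[-\lambda,\lambda]$ nearest to $Z_i$. This is a subgradient of $p$ at $\theta_0$, and $\|\Pi Z-\zeta\|_2\leq3\lambda\sqrt m$. We have
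\[
(Z-\zeta)'\Delta=\kappa\,(Z'\theta_0-\lambda b'\theta_0)+(\Pi Z-\zeta)'u .
\]
By assumption \ref{A3} and (\ref{b}), both $|Z'\theta_0|$ and $\lambda|b'\theta_0|$ are at most $R\lambda\sqrt{m/h}$ w.p.a.1. Hence (\ref{loc}) applies with $\delta=5\lambda\sqrt{m/h}=10C_1\sqrt{\phi(m)/T}$, which is $o(R)$. If $D=d$, we take $F=\Rb^d$ and the proof is complete.

\medskip
If $D<d$, let $\hat\theta$ minimize $\G+p$ among the vectors with at most $D-k$ nonzero coordinates outside $\Ac$. By (\ref{loc}), it exists and $\nH{\hat\theta-\theta_0}\leq2K\delta$. We show that it is a global minimizer. By (\ref{kkt}), the set $I=\{i\notin\Ac:|\dG(\hat\theta)_i|\geq\lambda\}$ contains the support of $\hat\theta$ outside $\Ac$. Take any $\nu\leq D$ indices in $I$ with $|Z_i|\leq\lambda/2$. We apply assumption \ref{A4} with $\bar\Delta$ equal to the sign of $\dG(\hat\theta)$ on these indices and to zero elsewhere. This gives
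\[
\nu\lambda/2\leq2K^2\delta\sqrt{h\nu},\qquad\text{that is,}\qquad\nu\leq400K^4m .
\]
If $D\geq(400K^4+2)m$, it follows that $|I|\leq D-k$. Thus $\hat\theta$ minimizes $\G+p$ over the vectors supported on $\Ac\cup I$, and (\ref{kkt}) holds on these coordinates. It holds on the others by the definition of $I$.
\end{proof}

\begin{remark}
Corollary \ref{single} and Theorem \ref{upper}(i) match, so that no convex penalty improves on the worst-case rate of the LASSO. The bounds for families match too. Take $D=d$, $k/\ell\leq\rho\leq d$ and $k^2/\ell\leq d^{1-\delta}$ for a fixed $\delta>0$. By Theorem \ref{upper}(ii), a family with $\log J\leq3\ell\log d$ achieves a squared error of order
\[
\frac k\ell\cdot\frac{k\log d}{T}.
\]
By Theorem \ref{lower} with $s=k$, $q=\lfloor d/k\rfloor$ and $n=\lfloor k/\ell\rfloor$, no family with $\log J\leq\frac12c_0\delta\,\ell\log d$ achieves a smaller order. Taking instead for $n$ a large constant, we see that when $\rho\to\infty$ and $k\leq d^{1-\delta}$, the rate $k\log d/T$ requires $\log J$ to be at least of order $k\log d$.
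\end{remark}

\section{Adaptive weights}

We now show that adaptive weights remove the factor $\rho$. Let $\tilde\theta$ be the unpenalized minimizer of $\G$. Fix any partition of the coordinates into groups, with subvectors $\theta^{(j)}$. The adaptive SGL of Poignard (2016), with both weight exponents equal to one, minimizes $\G+\tilde p$, where
\[
\tilde p(\theta)=\frac{\lambda_T}{T}\sum_{i=1}^d\frac{|\theta_i|}{|\tilde\theta_i|}+\frac{\gamma_T}{T}\sum_j\frac{\|\theta^{(j)}\|_2}{\|\tilde\theta^{(j)}\|_2}.
\]
We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The case $\gamma_T=0$ is the adaptive LASSO.

\begin{theorem}\label{adaptive}
Suppose that assumptions \ref{A1}--\ref{A5} hold with $D=d$, that $\G$ is almost surely strictly convex, and that $k\log d\leq d$. Let $\lambda_T=A\log d$ for a constant $A\geq C$, and let $0\leq\gamma_T\leq\lambda_T$. For every sequence $\theta_0\in\Theta_T$, w.p.a.1 the adaptive SGL estimator $\hat\theta$ exists and
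\[
\nH{\hat\theta-\theta_0}^2\leq100K^2A\,\frac{k\log d}{T}.
\]
\end{theorem}

\begin{proof}
By (\ref{dual}) and (\ref{loc}), w.p.a.1 the first step estimator exists and $\nH{\tilde\theta-\theta_0}^2\leq Cd/T=o(R^2)$. Write $\tilde\theta=(1+\tilde\kappa)\theta_0+\tilde u$, with $\tilde u=0$ if $\tilde\theta$ does not exist. Then w.p.a.1 $|\tilde\kappa|\leq1/4$ and $\|\tilde u\|_2^2\leq Cd/(hT)$. By uniqueness and assumption \ref{A2}, $\tilde u$ is spherically symmetric in $v^\perp$. Arguing as for (\ref{top}) with $m=1$, we find a constant $C_2$ such that, w.p.a.1,
\[
\|\tilde u\|_\infty\leq\tau,\qquad\|\Pi Z\|_\infty\leq h\tau,\qquad\text{where }\tau=C_2\sqrt{\log d/(hT)}.
\]
Let $A\geq C_2^2$ and $\varepsilon^2=k\lambda_T/T$. Then $\sqrt{hk}\,\tau\leq\varepsilon=o(R)$, and $|Z'\theta_0|\leq R\varepsilon$ w.p.a.1.

For $\theta=\theta_0+\Delta$, the vectors $u$ and $\theta$ agree outside $\Ac$. Therefore
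\begin{equation}\label{ad}
|Z'\Delta|\leq2\varepsilon\nH\Delta+h\tau\|\theta_{\Ac^c}\|_1 .
\end{equation}
Outside $\Ac$ we have $|\tilde\theta_i|\leq\tau$. Since $\lambda_T/(T\tau)\geq h\tau$, the last term of (\ref{ad}) is at most $\tilde p(\theta)$. Let $\Phi=\G+\tilde p-\G(\theta_0)$. By (\ref{quad}), whenever $\nH\Delta=10K\varepsilon$,
\[
\Phi(\theta_0+\Delta)\geq\frac{1}{2K}\nH\Delta^2-2\varepsilon\nH\Delta=30K\varepsilon^2 .
\]

Now let $\beta$ keep the coordinates of $\theta_0$ that exceed $4\tau$ in absolute value, and vanish elsewhere. On the coordinates that are kept, $|\tilde\theta_i|\geq|\theta_{0,i}|/2$. Hence $\tilde p(\beta)\leq2k(\lambda_T+\gamma_T)/T\leq4\varepsilon^2$. Moreover $\nH{\beta-\theta_0}\leq4\varepsilon$. By (\ref{quad}) and (\ref{ad}),
\[
\Phi(\beta)\leq8\varepsilon^2+8K\varepsilon^2+4\varepsilon^2\leq20K\varepsilon^2 .
\]
The function $\Phi$ is convex and lower semicontinuous, and it is larger on the boundary of the ellipsoid $\{\nH{\theta-\theta_0}\leq10K\varepsilon\}$ than at the interior point $\beta$. It therefore attains its minimum, and does so only inside this ellipsoid.
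\end{proof}

\section{Logistic regression}

Let $\psi(a)=1/(1+e^{-a})$, $\epsilon_t=(y_t,x_t)\in\{0,1\}\times\Rb^d$ and
\[
l(\epsilon_t;\theta)=\log(1+e^{x_t'\theta})-y_tx_t'\theta .
\]
We denote by $X$ the $T\times d$ matrix with rows $x_t'$.

\begin{assumption}\label{A6}
The columns of $X$ are independent with law $\Nc(0,\Gamma)$, where $\Gamma$ has unit diagonal and eigenvalues in $[1/K_0,K_0]$. Given $X$, the $y_t$ are independent with $\Pb(y_t=1\mid X)=\psi(x_t'\theta_0)$. Moreover $B\geq1$.
\end{assumption}

This covers independent observations, and regressors that are independent copies of a stationary Gaussian AR(1) process with unit variance. The excess risk is
\[
\Ec(\theta)=\Eb[l(\epsilon_1;\theta)-l(\epsilon_1;\theta_0)].
\]
It is the mean Kullback--Leibler divergence between the true and the predicted probabilities at a new observation. In this section the constants depend only on $K_0$.

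\begin{proposition}\label{logit}
Under assumption \ref{A6}, if $d\to\infty$ and $B\phi(D)=o(T)$, then assumptions \ref{A1}--\ref{A5} hold with $h=1/B$, $\rho=B^2$ and $R^2=1/B$. Furthermore, for all $\Delta\in\Rb^d$ with $\nH\Delta\leq R/4$,
\begin{equation}\label{excess}
c\nH\Delta^2\leq\Ec(\theta_0+\Delta)\leq C\nH\Delta^2 .
\end{equation}
\end{proposition}

For independent data and $D=d$, the lower bound on the curvature and (\ref{excess}) are essentially due to Chardon, Lerasle and Mourtada (2024). We also need a uniform upper bound, and we give a complete proof.

\begin{proof}
Assumptions \ref{A1} and \ref{A5} are immediate. Assumption \ref{A2} holds because $(y,XO)$ has the law of $(y,X)$ when $O\theta_0=\theta_0$. Note also that $X\Pi$ is independent of $(Xv,y)$. Put
\[
N=T/B,\qquad a_t=x_t'\theta_0,\qquad\pi_t=(1+|a_t|)^{-3/2},\qquad\Bc=\{t:1\leq|a_t|\leq2\}.
\]
We have $N\to\infty$ and $\phi(D)=o(N)$.

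\medskip
\emph{The index.} Since $a_t\sim\Nc(0,B^2)$, we have $\Eb\sum_t\pi_t\leq CN$ and $cN\leq\Eb|\Bc|\leq CN$. By the Schur product theorem, every entrywise positive integer power of $\Gamma$ has operator norm at most $K_0$. Expanding $f$ in Hermite polynomials, we obtain $\mathrm{Var}\sum_tf(a_t)\leq K_0T\,\Eb f(a_1)^2$ for every bounded $f$. Chebyshev's inequality then shows that, w.p.a.1,
\begin{equation}\label{index}
\sum_t\pi_t\leq CN,\qquad cN\leq|\Bc|\leq CN .
\end{equation}

\medskip
\emph{The score.} We have $Z=X'\xi/T$ with $\xi_t=y_t-\psi(a_t)$. First,
\[
\Eb(Z'\theta_0)^2=\Eb[a_1^2\psi'(a_1)]/T\leq CR^2/T .
\]
Next, given $X$, the $\xi_t^2$ are independent, lie in $[0,1]$ and have means $\psi'(a_t)$. On (\ref{index}), the sum of these means is between $cN$ and $CN$. Hence $cN\leq\xi'\Gamma\xi\leq CN$ w.p.a.1. Given $(Xv,y)$, the vector $\Pi Z$ is centered Gaussian with covariance $T^{-2}(\xi'\Gamma\xi)\Pi$. This proves assumption \ref{A3}.

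\medskip
\emph{Two bounds on the regressors.} We condition on $Xv$ satisfying (\ref{index}). Consider the union of $\Ac$ and of four sets of $D$ coordinates, and let $F$ be the space of vectors supported on it. Any two elements of $\Dc$ lie in such a space, and there are at most $e^{4\phi(D)}=e^{o(N)}$ of them. It is thus enough to prove the inequalities of assumption \ref{A4} on a fixed $F$, with failure probability at most $Ce^{-cN}$.

In an orthonormal basis, the restriction of $X$ to $F\cap v^\perp$ is $\Gamma^{1/2}G$, where $G$ is standard Gaussian with at most $5D$ columns. By Lemma \ref{gauss}(i) and (iii), except with probability $2e^{-N}$, the following hold for all $u\in F\cap v^\perp$ and all $I\subset\{1,\dots,T\}$:
\begin{align}
\sum_t\pi_t(x_t'u)^2&\leq CN\|u\|_2^2,\label{E1}\\
\sum_{t\in I}(x_t'u)^2&\leq C\Big\{N+\sum_{t\in I}\log(e/\pi_t)\Big\}\|u\|_2^2.\label{E2}
\end{align}
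For (\ref{E1}), we take $Q=\mathrm{diag}(\pi_t)^{1/2}\Gamma^{1/2}$. For (\ref{E2}), we take for $Q$ the rows of $\Gamma^{1/2}$ indexed by $I$, and we allow the failure probability $\exp(-N-\sum_t\pi_t)\prod_{t\in I}\pi_t$. These probabilities sum to at most $e^{-N}$.

\medskip
\emph{Upper bound on the curvature.} Write $|\Delta|^2=\kappa^2+\|u\|_2^2=B\nH\Delta^2$, and recall that $x_t'\Delta=\kappa a_t+x_t'u$. Let $\Delta,\bar\Delta\in F$ with $|\Delta|\leq1/4$. We must show that
\begin{equation}\label{goal}
\sum_t|\psi(a_t+x_t'\Delta)-\psi(a_t)|\,|x_t'\bar\Delta|\leq CN|\Delta|\,|\bar\Delta| .
\end{equation}
Let $I=\{t:|a_t|>1,\ |x_t'u|>|a_t|/4\}$. For $t\notin I$, either $|a_t|\leq1$ or $|x_t'\Delta|\leq|a_t|/2$. As $\psi'(a)\leq\min(1/4,e^{-|a|})$, in both cases
\[
|\psi(a_t+x_t'\Delta)-\psi(a_t)|\leq e^{-|a_t|/2}|x_t'\Delta| .
\]
Since $(1+a_t^2)e^{-|a_t|/2}\leq C\pi_t$, (\ref{index}) and (\ref{E1}) give $\sum_te^{-|a_t|/2}(x_t'\Delta)^2\leq CN|\Delta|^2$, and likewise for $\bar\Delta$. The Cauchy--Schwarz inequality then bounds the terms $t\notin I$ in (\ref{goal}).

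For $t\in I$, we have $1\leq16(x_t'u)^2/a_t^2$, and hence $\log(e/\pi_t)\leq C\pi_t(x_t'u)^2$. By (\ref{E1}),
\[
|I|\leq\sum_{t\in I}\log(e/\pi_t)\leq CN\|u\|_2^2\leq CN .
\]
By (\ref{E2}), $\sum_{t\in I}(x_t'\bar u)^2\leq CN\|\bar u\|_2^2$ for every $\bar u\in F\cap v^\perp$. In particular $\sum_{t\in I}a_t^2\leq16\sum_{t\in I}(x_t'u)^2\leq CN$. Thus $\sum_{t\in I}(x_t'\bar\Delta)^2\leq CN|\bar\Delta|^2$. As $0\leq\psi\leq1$, the terms $t\in I$ contribute at most $|I|^{1/2}(CN)^{1/2}|\bar\Delta|\leq CN|\Delta|\,|\bar\Delta|$. This proves (\ref{goal}).

\medskip
\emph{Lower bound on the curvature.} Fix $\Delta\in F$ with $|\Delta|=1$. For $t\in\Bc$,
\[
\Eb\big[|x_t'\Delta|\mid Xv\big]\geq\max\big(|\kappa|,\sqrt{2/\pi}\,\|u\|_2\big)\ge 1/2 .
\]
The sum $\sum_{t\in\Bc}|x_t'\Delta|$ is a $\sqrt{K_0|\Bc|}$-Lipschitz function of $G$. It therefore exceeds $0.4|\Bc|$, except with probability $e^{-cN}$. As a function of $\Delta$, this sum is a seminorm, and it is bounded by $C|\Bc|\,|\Delta|$ by (\ref{index}) and (\ref{E1}). A union bound over a net of $e^{CD}$ points shows that, except with probability $Ce^{-cN}$,
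\[
\sum_{t\in\Bc}|x_t'\Delta|\geq0.3|\Bc|\qquad\text{for all }\Delta\in F\text{ with }|\Delta|=1 .
\]
Let $f(x)=\min(x^2,|x|)$. We have $f(x)\geq0.15|x|-0.15^2$, and $f(tx)\geq t^2f(x)$ for $0\leq t\leq1$. Hence $\sum_{t\in\Bc}f(x_t'\Delta)\geq cN|\Delta|^2$ whenever $|\Delta|\leq1$. Finally, $\{\psi(a+x)-\psi(a)\}x$ is always nonnegative, and it is at least $\psi'(3)f(x)$ when $|a|\leq2$. This completes the proof of assumption \ref{A4}.

\medskip
\emph{The excess risk.} The proof of assumption \ref{A4} did not use $d\to\infty$. We apply it with $\Gamma=I$, $D=d$, fixed $B$, $d$ and $\Delta$, and $T\to\infty$. By the law of large numbers, the middle term of (\ref{quad}) converges to $\Ec(\theta_0+\Delta)$. This gives (\ref{excess}).
\end{proof}

\begin{theorem}\label{main}
Suppose that assumption \ref{A6} holds and $d\to\infty$. Let $m=\min(d,\lceil B^2k\rceil)$, and let $D$ satisfy $\min(d,Cm)\leq D\leq d$ and $B\phi(D)=o(T)$.

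(i) For every convex penalty $p$, there is a sequence $\theta_0\in\Theta_T$ such that, w.p.a.1,
\[
\Ec(\theta)\geq c\,\frac{m\log(ed/m)}{T}\qquad\text{for all }\theta\in\Pc(p)\text{ with }\|\theta\|_0\leq D .
\]

(ii) For every sequence $\theta_0\in\Theta_T$, w.p.a.1, the suitably tuned LASSO has a solution with at most $D$ nonzero coordinates and excess risk at most $Cm\log(ed/m)/T$. The best subset of size $k$ has excess risk at most $Ck\log(ed/k)/T$.

(iii) If $Bd=o(T)$, we may take $D=d$, so that (i) covers the whole path. If in addition $k\log d\leq d$, then for every sequence $\theta_0\in\Theta_T$ the adaptive SGL of Theorem \ref{adaptive} has excess risk at most $CAk\log d/T$ w.p.a.1.
\end{theorem}

\begin{proof}
We combine Proposition \ref{logit} with Corollary \ref{single} and Theorems \ref{upper} and \ref{adaptive}. For (iii), the criterion is strictly convex because $X$ has full column rank almost surely. All the radii involved are $o(R)$, so that (\ref{excess}) converts the upper bounds into bounds on $\Ec$. It also converts the lower bound, because $\Ec$ is convex and minimal at $\theta_0$, hence nondecreasing along the rays issued from $\theta_0$.
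\end{proof}

\begin{remark}
Two cases show the size of the gap. Take first $B=\sqrt k$, with $k^2\leq d$ and $\sqrt k\,d=o(T)$. The unfavorable $\theta_0$ then has all its coordinates in $\{0,1\}$. Every convex penalty has worst-case excess risk at least of order $k^2\log(ed/k^2)/T$, against $k\log d/T$ for the adaptive SGL.

Take next $k=1$, $d=\lfloor T^{2/3}/\log T\rfloor$ and $B=\sqrt d$. Every convex penalty has worst-case excess risk at least of order $T^{-1/3}/\log T$, against $\log T/T$ for the adaptive SGL. For least squares with the same design, the LASSO needs no second step to reach the rate $k\log d/T$. For the logistic criterion, no fixed convex penalty reaches it.
\end{remark}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory} 65.

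Bellec, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P.C., Lecu\'e, G. and Tsybakov, A.B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19.

Cai, T.T., Zhang, A.R. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

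Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhya A}.

Li, Z., Zhang, Y. and Yin, J. (2023). Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16.

Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv:1611.06034.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

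Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11.

Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\endgroup

\end{document}
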